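# MIXING THRESHOLDS FOR CROSS-VALIDATION SELECTION IN PARTIALLY LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how much mixing leave-one-out cross-validation needs in order to select the nonparametric regressors of a stationary partially linear model. We assume martingale difference errors with bounded conditional variance, a Hölder regression function, positive design densities on regular compact supports, nonrandom undersmoothing bandwidths, and a sufficiently accurate preliminary estimator of the linear part. With the Laplace kernel and a bounded conditional error moment of order above two, the selection is consistent under absolute regularity at any rate. For Lipschitz kernels that have bounded support and are positive at the origin, there is a threshold. With $Q\ge2$ candidate regressors and twelve error moments, $\beta(\ell)=O(\ell^{-b})$ gives consistency when $b>Q/(4Q+2)$, and one kernel of this class can fail for every $b<Q/(4Q+2)$. The product Epanechnikov kernel also needs a polynomial rate. For a subrange of the bandwidths we construct the preliminary estimator and select the linear regressors as well.

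*Key words and phrases:* Absolute regularity, cross-validation, kernel, martingale, partially linear model, subset selection.

## 1. Introduction

Cross-validation (Stone (1974)) is a standard way of choosing regressors. In linear models its leave-one-out form retains superfluous regressors with positive limiting probability (Shao (1993)). Kernel regression behaves differently, because each additional regressor raises the order of the variance. Zhang (1991), Cheng and Tong (1992) and Yao and Tong (1994) used this to study consistent selection. Tschernig and Yang (2000) treated final prediction error criteria, and Hall, Li and Racine (2007) treated the removal of regressors through cross-validated bandwidths.

For partially linear time series, Gao and Tong (2004) select both components at once. Avramidis (2005), the work closest to ours, proceeds in two steps. Theorem 1 of that paper concerns leave-one-out cross-validation applied to residuals from a root-$n$ consistent fit of the linear part. Among other dependence conditions, it requires mixing coefficients $\beta(\ell)=O(\ell^{-b})$ with $b\ge6$.

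To our knowledge, the selection results for this kernel criterion all require at least summable mixing coefficients. Stronger dependence has been considered for bandwidth choice: see Hall, Lahiri and Polzehl (1995) and Kulik and Lorek (2011) for long memory, and Bandi, Corradi and Wilhelm (2016) for recurrent Markov chains. Mendes (2026) studies penalized order selection in parametric models with martingale errors. These results do not say how much dependence unpenalized subset selection tolerates.

We show that, under the regularity and bandwidth conditions of Section 2, the answer depends on the kernel. The Laplace kernel needs no mixing rate (Theorem 1). For the class of Lipschitz kernels with bounded support that are positive at the origin, with $Q\ge2$ and twelve error moments, the critical exponent is $Q/(4Q+2)$, which is always below $1/4$ (Theorems 2 and 3). The criterion is neither penalized nor trimmed. Our bandwidth condition differs from that of Avramidis (2005). Section 4 shows that some change is necessary even for independent data.

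The threshold arises from feedback. Later regressors may depend on a deleted error. A cluster of them at the edge of a kernel window can then alter the fit at one point and leave the fits at its neighbours unchanged. The Laplace kernel has no such edge.

Section 3 treats the linear component, Section 5 discusses the scope of the results, and Section 6 gives examples. Proofs are in the Appendix.

## 2. Model and Selection of the Nonparametric Component

Let $(Y_t,X_t,Z_t)$, $t\in\mathbb Z$, be strictly stationary and ergodic, with $Z_t\in\mathbb R^Q$ and
$$Y_t=X_t^T\theta+g(Z_t)+\epsilon_t. \tag{1}$$
We observe $t=1,\dots,n$. Put $\mathcal F_t=\sigma(Y_s,X_{s+1},Z_{s+1}:s\le t)$. The regressors may depend on past errors.

For a nonempty $A\subseteq\{1,\dots,Q\}$ with $|A|=k$, let $Z_t^A=(Z_{t,i}:i\in A)$. Given a kernel $K_k$ and a bandwidth $h_k$, define $W=(w_{st})$ by $w_{ss}=0$ and
$$w_{st}=\frac{K_k((Z_s^A-Z_t^A)/h_k)}{\sum_{t'\ne s}K_k((Z_s^A-Z_{t'}^A)/h_k)},\qquad t\ne s,$$
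with $0/0=0$. For a preliminary estimator $\hat\theta$, the criterion is
$$CV(A)=n^{-1}\|(I-W)(Y-X\hat\theta)\|^2, \tag{2}$$
and $\hat A$ is any minimizer over nonempty sets.

**Definition 1.** Let $\Delta(A)=E\,\mathrm{Var}(g(Z_t)\mid Z_t^A)$. The set $A$ is *correct* if $\Delta(A)=0$.

We use the following assumptions.

**C1** There is a unique smallest correct set $A_0$, of cardinality $q\ge1$. For some $\gamma\in(0,1]$ and every correct $A$, $g(Z_t)=g_A(Z_t^A)$ with $g_A$ Hölder continuous of order $\gamma$.

**C2** $X_t$ is bounded. Each $Z_t^A$ has a compact support on which its density $f_A$ is continuous and positive. The points within distance $u$ of the boundary of this support have volume $O(u)$ as $u\to0$.

**C3** $E(\epsilon_t\mid\mathcal F_{t-1})=0$, $E(\epsilon_t^2\mid\mathcal F_{t-1})\le C$ and $E\epsilon_t^2>0$.

**C4** The bandwidths are nonrandom and $h_k\asymp n^{-\lambda(k)}$, where $k\lambda(k)$ is strictly increasing and $k/(k+2\gamma)<k\lambda(k)<1$.

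**C5** $\hat\theta-\theta=O_p(n^{-\alpha})$ for some $\alpha>0$. If $q<Q$, then $2\alpha>1-(q+1)\lambda(q+1)$.

Let $\beta(\ell)$ be the coefficient of absolute regularity between the whole process up to time $0$ and the whole process from time $\ell$ on. The positive results involve only the smaller coefficient
$$\beta_1(\ell)=E\sup_B\big|P\{(X_\ell,Z_\ell)\in B\mid X_s,Z_s,\ s\le0\}-P\{(X_\ell,Z_\ell)\in B\}\big|.$$
Below, $|u|$ denotes the $\ell_1$ norm of a vector $u$.

**Theorem 1.** *Assume C1–C5, and let $K_k(u)=2^{-k}e^{-|u|}$. If $E(|\epsilon_t|^r\mid\mathcal F_{t-1})\le C$ for some $r>2$, and $\beta_1(\ell)\to0$, then $P(\hat A=A_0)\to1$.*

**Definition 2.** A kernel is *admissible* if it is a symmetric Lipschitz density with bounded support and $K(0)>0$. It *isolates with exponent* $\iota>0$ if there are $c>0$ and a bounded set with the following property. For each $\iota'>\iota$ and all large $J$, the set contains points $z_1,\dots,z_J,x_1,\dots,x_J$ such that
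$$K(z_i-z_{i'})\ge c,\qquad K(z_i-x_i)\ge J^{-\iota'},\qquad K(z_{i'}-x_i)=0\quad(i'\ne i).$$

**Theorem 2.** *Assume C1–C5, and let the kernels be admissible. If $E|\epsilon_t|^r<\infty$ for some $r\ge6$, and $\beta_1(\ell)=O(\ell^{-b})$ with*
$$b>\max\Big\{\frac{Q}{4Q+2},\ \frac2{r-2}\Big\},$$
*then $P(\hat A=A_0)\to1$.*

Thus $b>1/2$ suffices with six moments. If $Q\ge2$ and $r\ge12$, the condition is $b>Q/(4Q+2)$.

**Theorem 3.** *Let $Q\ge2$, let the kernels be admissible, and assume C4 with $\gamma=1$. Suppose that $K_Q$ isolates with exponent $\iota$ and that $0<b<1/(4+2\iota)$. Then there is a process satisfying C1–C3, with $Z_t$ uniform on $[0,1]^Q$, independent errors $\epsilon_t=\pm1$ and $\beta(\ell)=O(\ell^{-b})$, for which*
$$\liminf_{n\to\infty}P(\hat A=A_0)=0$$
*whenever $\hat\theta-\theta=O_p(n^{-1/2})$. In particular, this holds for a fixed admissible kernel and every $b<Q/(4Q+2)$, and for the product Epanechnikov kernel and every $b<(Q-1)/(6Q-4)$.*

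The two kernels are treated in Examples 1 and 2.

**Remark 1.** Every root-$n$ consistent estimator satisfies C5. Our assumptions are not weaker than those of Avramidis (2005) in every respect. We condition on past responses, bound the conditional variance, and ask for positive marginal densities, regular boundaries and $K(0)>0$.

## 3. Selection of the Parametric Component

Regressing $Y_t$ on $X_t$ alone is inconsistent when $E\{X_tg(Z_t)\}\ne0$, so C5 needs attention. We use a partitioning estimator of the kind studied by Chen (1988); see also Speckman (1988). Divide $\mathbb R^Q$ into cubes of side $h_0=n^{-1/(Q+2\gamma)}$. Let $\Pi$ be the matrix that averages over observations whose $Z_t$ lie in the same cube, and put
$$\tilde\theta=\{X^T(I-\Pi)X\}^{-1}X^T(I-\Pi)Y,\qquad \hat M=\{i:|\tilde\theta_i|>1/\log n\}.$$

**Proposition 1.** *Assume C1–C3 and $\beta_1(\ell)\to0$, and let $E\,\mathrm{Var}(X_t\mid Z_t)$ be positive definite. Then $\tilde\theta-\theta=O_p(n^{-\gamma/(Q+2\gamma)}\sqrt{\log n})$.*

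**Corollary 1.** *Let $Q\ge2$ and assume the conditions of Theorem 1 or 2, except C5. Let $E\,\mathrm{Var}(X_t\mid Z_t)$ be positive definite and $2\lambda(2)>Q/(Q+2\gamma)$. With $\hat\theta=\tilde\theta$,*
$$P\big(\hat A=A_0,\ \hat M=\{i:\theta_i\ne0\}\big)\to1.$$

Indeed, if $q<Q$ then $1-(q+1)\lambda(q+1)\le1-2\lambda(2)<2\gamma/(Q+2\gamma)$. So Proposition 1 gives both C5 and the consistency of $\hat M$.

## 4. Bandwidth Selection

Condition C4 allows exponents arbitrarily close to the usual rate-optimal value $1/(k+2\gamma)$. Any increasing choice of $k\lambda(k)$ in $(Q/(Q+2\gamma),1)$ meets all our bandwidth requirements.

Avramidis (2005) assumes instead that $k\lambda(k)<1/2<(k+\gamma)\lambda(k)$, with $k\lambda(k)$ increasing. For $k\ge2$ this range is disjoint from C4. It does not control the squared bias, as the following example shows.

Take independent observations, $Q=2$, product Epanechnikov kernels, $\gamma=1$, $h_1=n^{-0.26}$ and $h_2=n^{-0.2}$. Let $Z_t$ have density $1+\frac12\cos(2\pi z_1)\cos(2\pi z_2)$ on the unit square. Let $X_t$ and $\epsilon_t$ be bounded, centred, and independent of each other and of $Z_t$, and let $\hat\theta$ be the least squares estimator. For a rapidly increasing sequence $n_j$, put $a_j=j^{-2}n_j^{-0.26}$ and
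$$g(z)=\cos(2\pi z_1)+\sum_ja_j\cos(2\pi n_j^{0.26}z_1).$$
This function is Lipschitz, and $A_0=\{1\}$.

At $n=n_j$, the variance terms and the mean squared bias from all but the $j$th summand are $O(n^{-0.6})=o(a_j^2)$. Away from the boundary, smoothing at $h_1$ multiplies the $j$th summand by $\int K_1(u)\cos(2\pi u)\,du=-3/(4\pi^2)$. Smoothing at $h_2$ reduces it to $o(a_j)$. Hence
$$CV(\{1\})-CV(\{1,2\})=\tfrac12a_j^2\big[\{1+3/(4\pi^2)\}^2-1+o_p(1)\big],$$
and the larger set is preferred along $n_j$.

## 5. Further Discussion

The results also apply to variance models $Y_t=\sigma_te_t$ with $\sigma_t^2=X_t^T\theta+g(Z_t)$, where $e_t$ is independent of the past and current regressors and of past responses, and $Ee_t^2=1$. Then $Y_t^2$ follows (1) with error $\sigma_t^2(e_t^2-1)$. The moment condition of Theorem 1 holds if $e_t$ has a moment of order above four, and the criterion needs no weights.

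We do not settle the endpoint $b=Q/(4Q+2)$. For the product Epanechnikov kernel we only locate the critical exponent between $(Q-1)/(6Q-4)$ and $Q/(4Q+2)$. Data-driven bandwidths are not covered.

## 6. Examples

**Example 1.** Let $K_E(u)=\prod_{i=1}^Q\frac34(1-u_i^2)_+$. Choose $z_1,\dots,z_J$ in $\varrho\mathbb Z^Q\cap[-1/4,1/4]^Q$ with coordinates summing to zero. This is possible with $\varrho\asymp J^{-1/(Q-1)}$. Put $x_i=z_i+(1-\varrho/2)(1,\dots,1)$, so that $K_E(z_i-x_i)\asymp\varrho^Q$. For $i'\ne i$, some coordinate of $z_{i'}-z_i$ is at most $-\varrho$, so $K_E(z_{i'}-x_i)=0$. Thus $K_E$ isolates with $\iota=Q/(Q-1)$, and $1/(4+2\iota)=(Q-1)/(6Q-4)$.

**Example 2.** Let $y_l=(3+1/l,0,\dots,0)$, and let $K$ be the density proportional to
$$K_E(u)+\sum_{l\ge20}\big\{(2^{-l}-\|u-y_l\|_\infty)_++(2^{-l}-\|u+y_l\|_\infty)_+\big\}.$$
The summands have disjoint supports, so $K$ is admissible. Take the least $l\ge20$ for which $2^{-l}\mathbb Z^Q\cap[0,l^{-2}/4]^Q$ contains $J$ points $z_i$, and put $x_i=z_i-y_l$. Then $K(z_{i'}-x_i)=c\,2^{-l}1\{i'=i\}$ and $2^{-l}=J^{-1/Q-o(1)}$. Thus $\iota=1/Q$, and $1/(4+2\iota)=Q/(4Q+2)$.

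**Example 3.** Let the coordinates of $(X_t,Z_t)$ be obtained by applying the normal distribution function to independent, standardized, purely nondeterministic stationary Gaussian sequences. The conditional mean and variance of each sequence at time $\ell$, given its past up to time $0$, tend to $0$ and $1$. Hence $\beta_1(\ell)\to0$, and C2 holds. Theorem 1 therefore allows long-memory regressors.

## Appendix

Positive constants $c,C$ may change from line to line, and inequalities are for large $n$. "With high probability" means with probability tending to one. Once such an event has been established, we work on it.

### A.1. Common reduction

Fix $A$ and drop the index $k$ from $K$ and $h$. Put
$$L=\log n,\qquad \nu=h^{-k},\qquad m=n/\nu,\qquad \zeta_t=Z_t^A/h.$$
The law $\mu$ of $\zeta_t$ satisfies $n\,d\mu\asymp m\,dz$ on its support. By C4,
$$n^c\le m\le n^{-c}h^{-2\gamma}\le n^{-c}h^{-2},\qquad\text{and}\qquad \sqrt n=o(\nu)\ \text{ if }k\ge2. \tag{3}$$

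Rescale so that $E(\epsilon_t^2\mid\mathcal F_{t-1})\le1$. Put $v_t=1+\epsilon_t^2$ and $\|\phi\|_v^2=\sum_tv_t\phi_t^2$. Since $e^{y-y^2/2}\le1+y+y^2/2$, successive conditioning gives
$$E\exp\{\langle\epsilon,\phi\rangle-\tfrac12\|\phi\|_v^2\}\le1 \tag{4}$$
for every predictable sequence $\phi$; compare Bercu and Touati (2008).

Partition $\mathbb R^k$ into cubic *cells* of a fixed side at most one, so small that $K(z-z')\ge\frac34K(0)$ within a cell. Let $\mathcal C$ be a box of cells covering the support, with $|\mathcal C|\asymp\nu$, and let $\mathcal G$ consist of the cells contained in the support. We write $t\in a$ for $\zeta_t\in a$. Let $N_a$ be the number of such $t$, and $V_a=\sum_{t\in a}v_t$. Let $d(a,a')$ be the $\ell_1$ distance between centres. For any array $(x_a)$ put $\bar x_a=\sum_{a'}e^{-d(a,a')}x_{a'}$. Define
$$S(z)=\sum_t\epsilon_tK(z-\zeta_t),\quad D(z)=\sum_tK(z-\zeta_t)-K(0),\quad D_0(z)=n\int K(z-x)\,d\mu(x).$$
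Then $(W\epsilon)_s=\{S(\zeta_s)-K(0)\epsilon_s\}/D(\zeta_s)$. On cells of $\mathcal G$ we have $D_0\asymp m$. If $N_a\ge2$, then
$$D\ge\{D+K(0)\}/3\ge cN_a\quad\text{on }a. \tag{5}$$

Fix a small $\eta\in(0,1/(k+3))$. Divide each cell into *subcells* of side $\rho\asymp m^{-\eta}$, and put $\ell=\lfloor m\rho^{k+3}\rfloor$. For a function $\phi$ on a cell, $\operatorname{osc}\phi$ is its largest oscillation on a subcell.

**Lemma 1.** *There are random $B_a\ge0$ with $E\sum_aB_a\le2n\beta_1(\ell)$ such that the following holds with high probability. For $\xi_t\equiv1$ and for $\xi_t=g(Z_t)$, for every cell $a$, and for every bounded measurable $\phi$ from $a$ to a separable Hilbert space,*
$$\Big\|\sum_{t\in a}\xi_t\phi(\zeta_t)-nE\{\xi_1\phi(\zeta_1)1_a(\zeta_1)\}\Big\|\le C(m\rho+B_a)\sup\|\phi\|+Cm\operatorname{osc}\phi .$$

**Proof.** By Berbee (1979), a random vector has a copy that is independent of a given $\sigma$-field and differs from it with probability equal to their coefficient of absolute regularity. Apply this successively in each residue class modulo $\ell$. We obtain copies $Z_t^*$, independent within each class, with $P(Z_t^*\ne Z_t)\le\beta_1(\ell)$. Let $B_a$ count the mismatches for which $\zeta_t$ or $\zeta_t^*$ lies in $a$.

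For one class and one subcell, the sum of the $\xi_t^*$ has variance at most $C\rho^{-3}$. By Bernstein's inequality it deviates from its mean by more than $\rho^{-2}$ with probability at most $2e^{-c/\rho}$. So, with high probability, the total deviation is at most $m\rho^{k+1}$ in every subcell. Now replace $\phi$ by a constant on each of the $O(\rho^{-k})$ subcells of $a$, and account for the mismatches. ∎

In particular $N_a\le C(m+B_a)$.

When $K$ has bounded support, let $a^+$ be the union of the cells within a fixed distance of $a$, large enough that $K(z-x)=0$ for $z\in a$ and $x\notin a^+$. Let $M_a$ be the number of observations in $a^+$. Put $\omega_a=L\max_{t\in a^+}v_t$, with $\omega_a=0$ if $M_a=0$.

Take $\delta=\rho+\beta_1(\ell)^{1/2}$ for Theorem 1 and $\delta=\rho$ for Theorem 2. Call $a$ *regular* if $a\in\mathcal G$ and $\bar B_a\le\delta m$. For Theorem 2 we also require $\omega_a\le\rho m$; by the sixth moment this excludes $O_p(n(L/\rho m)^3)=O_p(\nu/m)$ cells. Let $\mathcal I$ be the set of non-regular cells that meet the support. By C2,
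$$|\mathcal I|=O_p\big(\nu\{h+\beta_1(\ell)/\delta+1/m\}\big)=o_p(\nu). \tag{6}$$
These cells contain $o_p(n)$ observations. On a regular cell, Lemma 1 gives $N_a\asymp\bar N_a\asymp m$ and $|D-D_0|\le C\delta m$.

Let $\chi_t$ indicate that $t$ is among the first $C_0m$ visits to its cell. This is predictable. For large $C_0$ we have $\chi_t=1$ on each regular cell $a$, and also on $a^+$ in the case of bounded support. Moreover $\sum_t(1-\chi_t)\le C\sum_aB_a$ with high probability, so $E\sum_t(1-\chi_t)=o(n)$. Put $\epsilon_t'=\chi_t\epsilon_t$ and define $S'$ from $\epsilon'$. Set
$$T_a=\sum_{s\in a}\epsilon_s(W\epsilon)_s,\qquad U_a=\sum_{s\in a}(W\epsilon)_s^2,$$
$$T_a'=\sum_{s\in a}\sum_{t\ne s}\frac{\epsilon_s'\epsilon_t'K(\zeta_s-\zeta_t)}{D_0(\zeta_s)},\qquad U_a'=n\int_a\Big(\frac{S'}{D_0}\Big)^2d\mu\qquad(a\in\mathcal G),$$
and $T_a'=U_a'=0$ for $a\notin\mathcal G$.

**Lemma 2.** *Under the conditions of Theorem 1 or 2, $\sum_aT_a'=O_p(\sqrt n)$ and $\sum_aU_a'=\nu\kappa_A+o_p(\nu)+O_p(\sqrt n)$, where $\kappa_A=E\{\epsilon_t^2/f_A(Z_t^A)\}\int K^2>0$.*

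**Proof.** Each sum is a quadratic form in $\epsilon'$ with coefficients $\Gamma(\zeta_s,\zeta_t)$, the first with the diagonal omitted. In each case $\Gamma$ is nonrandom and may be taken symmetric, with $|\Gamma(x,y)|\le Cm^{-1}e^{-|x-y|/2}$. The matrix $(\chi_s\chi_t|\Gamma(\zeta_s,\zeta_t)|)$ therefore has bounded row and column sums. The off-diagonal part is a martingale with second moment at most
$$4E\sum_t\Big\{\sum_{s<t}\chi_s\chi_t\Gamma(\zeta_s,\zeta_t)\epsilon_s\Big\}^2\le CE\|\epsilon\|^2\le Cn.$$
For the second sum, $m\Gamma(z/h,z/h)$ is bounded and tends to $\int K^2/f_A(z)$ at interior points of the support. The ergodic theorem and $E\sum_t(1-\chi_t)\epsilon_t^2=o(n)$ give the diagonal term. ∎

We also write $g$ for the vector $(g(Z_t))$. The next lemma is proved in A.2 and A.3.

**Lemma 3.** *Under the conditions of Theorem 1 or 2:*

(a) $\sum_a(|T_a-T_a'|+|U_a-U_a'|)=o_p(\nu)$;

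(b) $\langle\epsilon,W\xi\rangle=O_p(L\sqrt{n\nu})$ *for any random vector $\xi$ with entries bounded by a constant;*

(c) *if $A$ is correct, then* $\|(I-W)g\|^2+|\langle\epsilon,(I-W)g\rangle|=o_p(\nu)$.

For (c), let $g_a$ be the value of $g_A(h\,\cdot)$ at a fixed support point in $a$. If $s\in a$ and $N_a\ge2$, then
$$((I-W)g)_s=\{g(Z_s)-g_a\}-\sum_tw_{st}\{g(Z_t)-g_a\}. \tag{7}$$
The martingale $\sum_a\sum_{s\in a}\epsilon_s\{g(Z_s)-g_a\}$ is $O_p(\sqrt n\,h^\gamma)=o_p(\nu)$. So only the last sum in (7), and the cells with $N_a=1$, will need attention.

**Proof of Theorems 1 and 2.** Put $e=(I-W)\{g+X(\theta-\hat\theta)\}$. Then
$$nCV(A)-\|\epsilon\|^2=-2\sum_aT_a+\sum_aU_a+2\langle\epsilon,e\rangle-2\langle W\epsilon,e\rangle+\|e\|^2. \tag{8}$$

For $s$ in a regular cell, Lemma 1 gives $(Wg)_s=\bar g_h(Z_s^A)+O(\delta)$, where
$$\bar g_h(z)=\frac{E\{g(Z_t)K((z-Z_t^A)/h)\}}{EK((z-Z_t^A)/h)}.$$
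This function is bounded. By Lebesgue differentiation it converges almost everywhere on the support to $E\{g(Z_t)\mid Z_t^A=z\}$. Hence $\|e\|^2/n\to\Delta(A)$ in probability. The other terms in (8) are $o_p(n)$ by Lemmas 2 and 3. Incorrect sets are therefore rejected with high probability, which settles the case $q=Q$.

Let $q<Q$, let $A$ be correct, and put $\nu_*=\max(\nu,h_{q+1}^{-q-1})$. By (3) and C5, $\sqrt n=o(\nu_*)$ and $nL^2\|\hat\theta-\theta\|^2=o_p(\nu_*)$. Lemmas 2 and 3 and the Cauchy–Schwarz inequality turn (8) into
$$nCV(A)-\|\epsilon\|^2=\nu\kappa_A+o_p(\nu_*).$$
A correct $A\ne A_0$ has $k>q$. By C4, $nh_k^k\{CV(A)-CV(A_0)\}\to\kappa_A>0$ in probability. ∎

### A.2. The Laplace kernel

The kernel $K(z-x)$ reproduces the $k$-fold tensor power $\mathcal H$ of the Sobolev space $H^1(\mathbb R)$. Its squared norm is the sum of the squared $L^2$ norms of the mixed derivatives of order at most one in each variable. Let $\|\cdot\|_a$ be the same norm on a cell $a$. We use the standard inequalities
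$$\|\phi\psi\|_a\le C\|\phi\|_a\|\psi\|_a,\qquad \sup_a|\phi|\le C\|\phi\|_a,\qquad \operatorname{osc}\phi\le C\rho^{1/2}\|\phi\|_a,$$
and the existence of a bounded extension operator into $\mathcal H$.

Put $e_a=\|\sum_{t\in a}\epsilon_tK(\cdot-\zeta_t)\|_{\mathcal H}$. For $\phi$ on $a$, and for $\psi$ in the span of $\{K(\cdot-x):x\in a'\}$,
$$\Big|\sum_{t\in a}\epsilon_t\phi(\zeta_t)\Big|\le Ce_a\|\phi\|_a,\qquad \|\psi\|_a\le Ce^{-d(a,a')}\|\psi\|_{\mathcal H}. \tag{9}$$
The first bound is the reproducing property. The second holds for $k=1$ because $\psi$ is a decaying exponential on each side of $a'$, and it follows for general $k$ by taking tensor products.

Let $u_a^2=(e_a^2+V_a)/\bar N_a$, which vanishes on empty cells. The following lemma uses no mixing.

**Lemma 4.** *Under C2–C4 and the moment condition of Theorem 1, there are $c_0\in(0,1)$, $c>0$ and random $R_a\ge0$ such that $V_a\le2N_a+R_aN_a^{1-c_0}$ and $\sum_a(R_a^{1+c}+u_a^{2+c})=O_p(\nu)$.*

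**Proof.** We may assume $r\le4$. Let $\Sigma_j$ be the sum of $\epsilon_t^2-E(\epsilon_t^2\mid\mathcal F_{t-1})$ over the first $j$ visits to $a$. This is a martingale in $j$. The von Bahr–Esseen and Doob inequalities give $E\max_{j\le2^i}|\Sigma_j|^{r/2}\le C2^i$. Choose $c_0$ with $(1-c_0)r/2>1$ and put $R_a=\sup_jj^{c_0-1}|\Sigma_j|$. Summing over $i$ gives $ER_a^{r/2}\le C$, and the bound on $V_a$ follows.

For $u_a$ we use the method of mixtures (de la Peña, Klass and Lai (2004); for kernels, Chowdhury and Gopalan (2017)). Fix a set $\mathcal A$ of cells and numbers $\tau_a>0$. In (4), take $\phi_t=G_a(\zeta_t)$ for $t\in a\in\mathcal A$ and $\phi_t=0$ otherwise. Here the $G_a$ are centred Gaussian fields with covariance $K/\tau_a$, independent of each other and of the data.

Integrate out $G_a$ with the data fixed. Shift its mean to $x\sum_{t\in a}\epsilon_tK(\cdot-\zeta_t)$ and apply Jensen's inequality. Since $K(0)\le1$, the logarithm of the integral is at least
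$$xe_a^2-\tfrac12x^2e_a^2(V_a+\tau_a)-\frac{V_a}{2\tau_a}.$$
With $x=1/(V_a+\tau_a)$ this equals $\Psi_a(\tau_a)$, where
$$\Psi_a(\tau)=\frac{e_a^2}{2(V_a+\tau)}-\frac{V_a}{2\tau}.$$
Put $\Lambda_a(l)=\sum_{i\ge0}2^{-i-1}\exp\Psi_a(e^{l+i})$. It follows that $E\prod_{a\in\mathcal A}\Lambda_a(l_a)\le1$ for all nonrandom integers $l_a$.

On occupied cells let $\hat l_a=\lceil\log\bar N_a\rceil$. These integers lie in $[0,L+1]$ and satisfy $|\hat l_a-\hat l_{a'}|\le d(a,a')+1$. Order $\mathcal C$ along a path of adjacent cells. If $j$ cells have successive gaps $d_1,\dots,d_{j-1}$ along the path, their levels can be chosen in at most $(L+2)\prod_i(2d_i+3)$ ways. Since $\sum_id_i\le|\mathcal C|$, there are at most $(C\nu/j)^{3j}$ possible sets of $j$ cells with levels. Here $C$ is large enough that $(C\nu/j)^j\ge\nu$ for all $j\le|\mathcal C|$.

Let $y_a=\log\Lambda_a(\hat l_a)$. By Markov's inequality and a union bound, outside an event of probability $O(1/\nu)$,
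$$\sum_{a\in\mathcal A}y_a\le5j\log(C\nu/j)$$
for every $j$ and every set $\mathcal A$ of $j$ occupied cells. The $j$th largest $y_a$ is then at most $5\log(C\nu/j)$. Thus $\sum_a(y_a^+)^p=O_p(\nu)$ for every $p\ge1$, the sum being over occupied cells.

In $\Lambda_a(\hat l_a)$, keep only the least $i$ with $e^{\hat l_a+i}\ge V_a$. It satisfies $i\le1+\log(2+R_a)$, and so
$$u_a^2\le C(1+R_a)\{1+y_a^++\log(1+R_a)\}.$$
Hölder's inequality completes the proof. ∎

**Proof of Lemma 3 for Theorem 1.** Put $\tilde u_a=\sum_{a'}e^{-d(a,a')/2}u_{a'}$. By Lemma 4 and Young's inequality, $\sum_a\tilde u_a^{2+c}=O_p(\nu)$. Hence $\sum_a\tilde u_a^2=O_p(\nu)$ and, by (6), $\sum_{\mathcal I}\tilde u_a^2=o_p(\nu)$.

*Cells with $N_a\ge2$.* Since $\bar N_{a'}\le e^{d(a,a')}\bar N_a$, (9) gives $\|S\|_a\le C\tilde u_a\bar N_a^{1/2}$. By (5), $D\asymp\bar N_a$ on $a$, and the mixed derivatives of $D$ are at most $C\bar N_a$ in absolute value. So $\|1/D\|_a\le C/\bar N_a$, and (9) yields
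$$|T_a|+U_a\le C\tilde u_a^2.$$
The cells of $\mathcal I$ with $N_a\ge2$ thus contribute $o_p(\nu)$.

*Cells with $N_a=1$.* These belong to $\mathcal I$. For distinct occupied cells put
$$\pi_{aa'}=e^{-d(a,a')}\Big/\sum_{a''\ne a,\ N_{a''}>0}e^{-d(a,a'')}.$$
We claim that $\sum_a\pi_{aa'}^{c_0}\le C$, by the cone argument of Stone (1977). Put the origin at the centre of $a'$, and cover the space by finitely many cones within which unit vectors differ by at most $1/2$. List the other occupied centres in one cone as $x_1,x_2,\dots$, by increasing norm. Then $|x_i-x_{i-1}|\le|x_i|-|x_{i-1}|/2$. The coefficient $\pi_{aa'}$ belonging to $x_i$, $i\ge2$, is therefore at most $e^{-|x_{i-1}|/2}$. The centres are distinct lattice points, so the claim follows.

Let $s$ be the only observation in $a$, and put $p_{aa'}=\sum_{t\in a'}w_{st}$. Then $p_{aa'}\le\min(1,CN_{a'}\pi_{aa'})\le C(N_{a'}\pi_{aa'})^{c_0}$. Weights within a cell are comparable, so Jensen's inequality gives
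$$(W\epsilon)_s^2\le C\sum_{a'}p_{aa'}V_{a'}/N_{a'}\le C+C\sum_{a'}p_{aa'}N_{a'}^{-c_0}R_{a'}.$$
Sum over these $s$. The total coefficient of each $R_{a'}$ is bounded, and the coefficients add up to $O(|\mathcal I|)$. By Hölder's inequality the sum is $o_p(\nu)$. The same holds for the sum of $v_s\le2+R_a$. These cells are therefore negligible in (a), (b) and (c).

*The primed terms.* Define $e_a'$ from $\epsilon'$, and put $V_a'=\sum_{t\in a}\chi_tv_t$. For $a\in\mathcal G$ we have $\|1/D_0\|_a\le C/m$, so
$$|T_a'|+U_a'\le C(e_a'^2+V_a'+\|S'\|_a^2)/m.$$
Each cell supplies at most $C_0m$ increments. By Burkholder's inequality in Hilbert space and (9), the right side has bounded moments of order $r/2$. Its sum over $\mathcal I$ is $o_p(\nu)$.

*Regular cells.* Apply Lemma 1 on each $a'$ to the map $x\mapsto K(\cdot-x)$ with the norm $\|\cdot\|_a$. By (9), its supremum is at most $Ce^{-d(a,a')}$ and its oscillation is at most $C\rho^{1/2}e^{-d(a,a')}$. Hence $\|D-D_0\|_a=o(m)$ and $\|1/D-1/D_0\|_a=o(1/m)$, uniformly over regular cells.

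Put $e_a''=m^{-1/2}\|S-S'\|_a$. By (9) and martingale orthogonality,
$$E\sum_ae_a''^2\le Cm^{-1}E\sum_t(1-\chi_t)=o(\nu).$$
Replace $D$ by $D_0$ in $T_a$ and $U_a$. In $U_a$, discard the term $K(0)\epsilon_s$ and apply Lemma 1 to $(S/D_0)^2$. Each step costs $o(1)\tilde u_a^2$. Finally replace $S$ by $S'$. This gives
$$|T_a-T_a'|+|U_a-U_a'|\le o(1)\tilde u_a^2+C(\tilde u_ae_a''+e_a''^2),$$
and (a) follows.

*Parts (b) and (c).* If $N_a\ge2$, the function $\sum_t\xi_tK(\cdot-\zeta_t)/D$ has bounded norm on $a$. Allowing for the deleted diagonal term,
$$\Big|\sum_{s\in a}\epsilon_s(W\xi)_s\Big|\le C(u_a\bar N_a^{1/2}+u_a^2).$$
Since $\sum_a\bar N_a\le Cn$, these bounds sum to $O_p(\sqrt{n\nu})$, which proves (b).

In (7), $|g(Z_t)-g_a|\le Ch^\gamma\{1+d(a,a')\}$ for $t\in a'$. Also $\sum_{a'}N_{a'}e^{-d(a,a')}\{1+d(a,a')\}\le CL\bar N_a$, because cells beyond distance $2L$ contribute at most one. So (7) is $O(Lh^\gamma)$, and the preceding argument bounds the remaining cross term by $O_p(Lh^\gamma\sqrt{n\nu})$. Part (c) follows from (3). ∎

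### A.3. Kernels with bounded support

We use a second division of each cell, into *blocks* of side $\sigma$. Either $\sigma$ is the side of the cell, or $\sigma\asymp m^{-1/(2k+1)}$. Let $K^-(z,x)$ be the infimum of $K(\cdot-x)$ over the block containing $z$, and put $K^+(z,x)=K(z-x)-K^-(z,x)$. Then $0\le K^+\le C_K\sigma$ for a constant $C_K$.

An *atom* on $a$ is a function $\alpha_0+\alpha_1\phi$, bounded in absolute value by one on $a$, where $|\alpha_0|,|\alpha_1|\le n$ and $\phi$ is one of the following:

- the indicator of a block;
- a function $K^+(\cdot,x)$;
- a function $K(\cdot-x)-K(\cdot-y)$;
- the function $1/D_0$, if $a\in\mathcal G$.

A *mask of order $p$* is a product of $p$ atoms. Lemmas 5 and 6 require only C2–C4 and an admissible kernel.

**Lemma 5.** *With high probability, the following hold for all cells $a$ and all $z,z'\in a$.*

(a) $V_a\le C(N_a+\omega_a)$, $\ \sum_{t\in a^+}\chi_tv_t\le C(m+\omega_a)$, *and* $\ \sum_tv_tK(z-\zeta_t)\le C\{D(z)+K(0)+\omega_a\}$.

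(b) *For $\phi=K(z-\cdot)$ and for $\phi=K(z-\cdot)-K(z'-\cdot)$,*
$$\Big\{\sum_t\epsilon_t\phi(\zeta_t)\Big\}^2\le CL\Big\{1+\sum_tv_t\phi(\zeta_t)^2\Big\}.$$

(c) *Let $\psi$ be a mask of any order $p\ge1$. Put $H_{st}=1\{s\in a,\ t\ne s\}\psi(\zeta_s)K(\zeta_s-\zeta_t)$ and $\Phi^2=\sum_{s,t}v_sv_tH_{st}^2$. Then*
$$|\epsilon^TH\epsilon|+\|H^T\epsilon\|\le CL\sqrt p\,(\Phi+1).$$

*Parts (b) and (c) also hold with $\chi_t\phi(\zeta_t)$ and $\chi_s\chi_tH_{st}$ in place of $\phi(\zeta_t)$ and $H_{st}$.*

**Proof.** With high probability $\max_t|\epsilon_t|\le n$. For $p>n^2$, (c) follows from the Cauchy–Schwarz inequality. Otherwise, round $z$, $z'$, the parameters of the atoms, and the design points inside $K(\zeta_s-\zeta_t)$ to a lattice of mesh $n^{-100}$. This preserves predictability and changes the quantities in the lemma negligibly. There remain $n^C$ relevant lattice points and $n^{Cp}$ masks of order $p$.

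For $0\le\phi\le1$ and $B\ge1$, the inequality $e^y\le1+2y$ on $[0,1]$ gives
$$E\exp\Big\{B^{-1}\sum_t\phi(\zeta_t)\big(\min(v_t,B)-4\big)\Big\}\le1.$$
The same holds with the factor $\chi_t$. Take a union bound over the functions in (a) and over dyadic $B\le4n^2$. Choosing the least $B\ge\max_{t\in a^+}v_t$ proves (a).

Suppose next that for each $p\le n^2$ we have a nonrandomly indexed family of $n^{Cp}$ predictable sequences. By (4), with high probability all members satisfy
$$\langle\epsilon,\phi\rangle-\tfrac12\|\phi\|_v^2\le C_1pL. \tag{10}$$
Include the multiples $\pm2^i\phi$, $|i|\le2n$, and optimize over $i$. This gives
$$|\langle\epsilon,\phi\rangle|\le C\sqrt{pL}\,(\|\phi\|_v+n^{-5}) \tag{11}$$
whenever $\|\phi\|_v\le2^n$, which is the case in all uses below.

With $p=1$, (11) gives (b). Applied to the columns of $H$, which are indexed by $a$, $\psi$, $t$ and a lattice point, it gives the bound on $\|H^T\epsilon\|$. Applied with $p=1$ to kernel translates restricted to time intervals, it gives
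$$\sum_sv_s\Big(\sum_{t<s}H_{st}\epsilon_t\Big)^2+\sum_sv_s\Big(\sum_{t>s}H_{st}\epsilon_t\Big)^2\le CL(\Phi+1)^2. \tag{12}$$
There is no factor $p$ here, since $\psi(\zeta_s)$ factors out of row $s$. The sequence $s\mapsto\sum_{t<s}H_{st}\epsilon_t$ is predictable. So (11) and (12) bound the part of $\epsilon^TH\epsilon$ with $t<s$ as required.

For the part with $s<t$ we use a greedy construction in the manner of matching pursuit (Mallat and Zhang (1993)). Put $\phi_s^t=1\{s<t\}H_{st}$. Sums of at most $p$ such columns, with coefficients $\pm2^i$, belong to a family of $n^{Cp}$ predictable sequences. Thus (10) holds for these sums and their halves. Put $C_2=(8C_1)^{1/2}$ and $w_t=\|\phi^t\|_v+n^{-5}$, and write $vf$ for $(v_sf_s)$.

Start from $f=0$. Whenever
$$|\langle\epsilon-vf,\phi^t\rangle|>C_2\sqrt L\,w_t$$
for some $t$, add $x\phi^t$ to $f$. Here $x=\pm2^i$ has the sign of this inner product, and $C_2\sqrt L/2<|x|w_t\le C_2\sqrt L$. Each step raises $\langle\epsilon,f\rangle-\frac12\|f\|_v^2$ by at least $C_2^2L/4=2C_1L$. By (10), the construction stops in fewer than $p$ steps. At that point $\langle\epsilon,f\rangle\ge\frac12\|f\|_v^2$, so (10) for $f/2$ gives $\|f\|_v^2\le8C_1pL$. Now
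$$\sum_{s<t}\epsilon_sH_{st}\epsilon_t=\sum_t\epsilon_t\langle\epsilon-vf,\phi^t\rangle+\sum_sv_sf_s\sum_{t>s}H_{st}\epsilon_t.$$
The second term is at most $CL\sqrt p(\Phi+1)$ in absolute value, by (12) and the Cauchy–Schwarz inequality.

For each fixed $a$, $\psi$ and member $f$ of the family, the sequence $t\mapsto\langle\epsilon-vf,\phi^t\rangle$ is predictable. So (11) applies to all these sequences at once. For the $f$ just constructed, the stopping rule bounds the $v$-norm of this sequence by $C\sqrt L(\Phi+1)$. This bounds the first term and proves (c). The predictable factors $\chi_t$ do not affect the argument. ∎

Put
$$F_a^2=\sum_t\Big(\sum_{s\in a}\epsilon_sw_{st}\Big)^2,\qquad b_k=\frac k{4k+2},\qquad \Xi_a=m^{b_k}(1+M_a/m)^{1/4}.$$

**Lemma 6.** *With high probability, for all cells,*
$$U_a\le CL\omega_a,\qquad |T_a|\le CL(\omega_a+\Xi_a),\qquad F_a\le CL(\omega_a^{1/2}+\Xi_a). \tag{13}$$
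*If $a$ is occupied and $N_a\ge\omega_a$, then for both choices of $\sigma$,*
$$|T_a|+F_a\le CL\{\sigma^{-k/2}+(\sigma M_a/N_a)^{1/2}\}. \tag{14}$$

**Proof.** For (14) we write $1/D$ as an average of short products. This is a multiplicative form of Maurey's sampling argument (Pisier (1981)). Put $J=N_a$, $J_0=JK(0)/8$ and $D^-=\sum_tK^-(\cdot,\zeta_t)-K(0)$. On $a$ we have $D\ge D^-\ge2J_0$.

Keep the data fixed. For $u>0$, let $P_t$, $t\in a^+$, be independent Poisson variables with mean $C_K\sigma u$, and write $E^*$ for their expectation. Define
$$\psi_u=e^{-u(D^--J_0)}\prod_{t\in a^+}\Big\{1-\frac{K^+(\cdot,\zeta_t)}{C_K\sigma}\Big\}^{P_t}.$$
The first factor is constant on blocks. So $\psi_u$ is a mask with values in $[0,1]$, whose order satisfies $E^*p\le C(\sigma^{-k}+\sigma M_au)$. Also $E^*\psi_u=e^{-u(D-J_0)}\le e^{-uD/2}$, and therefore
$$\frac1D=\int_0^\infty e^{-uJ_0}E^*\psi_u\,du.$$
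By Lemma 5(a), (5) and $\omega_a\le J$,
$$E^*\Phi^2\le C\sum_{s\in a}v_sD(\zeta_s)e^{-uD(\zeta_s)/2}\le CJ/u.$$
Lemma 5(c) and the Cauchy–Schwarz inequality bound $|T_a|+F_a$ by
$$CL\int_0^\infty e^{-uJ_0}(\sigma^{-k}+\sigma M_au)^{1/2}\{(J/u)^{1/2}+1\}\,du,$$
which gives (14).

For any $J\ge2$, Lemma 5(a), (b) and (5) give $U_a\le CL(1+\omega_a/J)$. This is also true for $J=1$, since $(W\epsilon)_s^2\le\omega_a$. The rows of $W$ belonging to $a$ form a matrix with bounded row and column sums. Hence
$$|T_a|\le(V_aU_a)^{1/2}\le CL(J^{1/2}+\omega_a),\qquad F_a^2\le CV_a\le C(J+\omega_a).$$
These bounds prove (13) when $J<\omega_a$. Otherwise combine them with (14) for $\sigma\asymp m^{-1/(2k+1)}$, using
$$\sigma^{-k/2}+\min\{J^{1/2},(\sigma M_a/J)^{1/2}\}\le\sigma^{-k/2}+(\sigma M_a)^{1/4}\le C\Xi_a.\qquad∎$$

**Proof of Lemma 3 for Theorem 2.** The maximum in Theorem 2 is at most $1/2$. By (3), we may decrease $b$, keeping it above that maximum, so that $b<1$ and $h\le m^{-b}$. Choose $\eta$ so small that
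$$b'=b\{1-(k+3)\eta\}-\eta>\max\{b_k,2/(r-2)\}.$$

*Irregular cells.* By (6) and Lemma 1, $\sum_{\mathcal I}(1+M_a/m)=O_p(\nu m^{-b'})$. Thus $\sum_{\mathcal I}\Xi_a=O_p(\nu n^{-c})$. By Hölder's inequality,
$$\sum_{\mathcal I}\omega_a\le CL|\mathcal I|^{1-2/r}\Big(\sum_tv_t^{r/2}\Big)^{2/r}=O_p\big(L\nu m^{2/r-b'(1-2/r)}\big)=O_p(\nu n^{-c}).$$
Lemma 5, with the factors $\chi_t$ and the mask $cm/D_0$, gives $|T_a'|+U_a'\le CL(1+\omega_a/m)$. Together with (13), these bounds yield
$$\sum_{\mathcal I}(|T_a|+U_a+|T_a'|+U_a')=o_p(\nu),\qquad \sum_{\mathcal I}F_aM_a^{1/2}=o_p(\sqrt{n\nu}).$$

*Regular cells.* Here $N_a\asymp M_a\asymp m$ and $\sum_{t\in a^+}v_t\le Cm$, so $\Phi\le Cm$ for every mask. Let $\mu_n$ be the counting measure of the $\zeta_t$, and let $[x]$ be the centre of the subcell containing $x$. On $a$,
$$D-D_0=-K(0)+\int_{a^+}K(\cdot-[x])\,d(\mu_n-n\mu)+\int_{a^+}\{K(\cdot-x)-K(\cdot-[x])\}\,d(\mu_n-n\mu).$$
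By Lemma 1, the absolute masses that $\mu_n-n\mu$ gives to the subcells of $a^+$ sum to at most $C\rho m$. The last integrand is $C\rho$ times an atom, and the total variation of the measure is at most $Cm$.

So $(D_0-D)/D_0$ is a signed mixture of masks of order two, with total mass at most $C\rho$. Expand
$$\frac1D-\frac1{D_0}=\frac1{D_0}\sum_{j\ge1}\Big(\frac{D_0-D}{D_0}\Big)^j.$$
Lemma 5(c) gives $|T_a-T_a'|\le CL\sum_{j\ge1}(C\rho)^j(2j+1)^{1/2}\le CL\rho$.

On $a$ we have $S=S'$. By Lemma 5(b), $\sup_a|S|\le C\sqrt{Lm}$ and $\operatorname{osc}S\le C\rho\sqrt{Lm}$. In $U_a$, replace $D$ by $D_0$, discard $K(0)\epsilon_s$, and apply Lemma 1 to $(S/D_0)^2$. This gives $|U_a-U_a'|\le CL\rho$. Since $L\rho\to0$, (a) follows.

*Parts (b) and (c).* On regular cells, (14) with constant $\sigma$ gives $F_a\le CL$. So $\sum_aF_aM_a^{1/2}=O_p(L\sqrt{n\nu})$. Part (b) follows from
$$\Big|\sum_{s\in a}\epsilon_s(W\xi)_s\Big|\le F_aM_a^{1/2}\max_{t\in a^+}|\xi_t|. \tag{15}$$
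For (c), (7) is $O(h^\gamma)$, and (15) bounds the remaining cross term by $O_p(Lh^\gamma\sqrt{n\nu})$. Cells with $N_a=1$ contribute at most $C\sum_{\mathcal I}\omega_a$. Now use (3). ∎

### A.4. Proof of Theorem 3

*Construction.* Write $K=K_Q$. Choose $\iota'>\iota$ with $b<1/(4+2\iota')$. For large $J$, take the points of Definition 2 and a fixed point $x_0$ so distant that $K(z_i-x_0)=0$ for all $i$. Put $J'=\lceil J^{1+\iota'}\sup K\rceil$.

An *episode* lasts $\tau=J(1+J')\asymp J^{2+\iota'}$ steps and prescribes an offset at each step. Its first $J$ offsets are $z_1,\dots,z_J$. Call the errors at those steps $\epsilon_{(1)},\dots,\epsilon_{(J)}$, and put
$$S_i=\sum_{i'\ne i}K(z_i-z_{i'})\epsilon_{(i')}.$$
Then follow $J$ runs of length $J'$. Throughout the $i$th run, the offset is $x_i$ if $\epsilon_{(i)}S_i<0$, and $x_0$ otherwise.

To a sample size $n_j$ we attach episodes of *level* $j$. Let $h,m,\nu$ refer to $k=Q$ and $n=n_j$. Choose $J=J_j$ so that $\tau_j\asymp m^{1+\eta}$, and put $\delta_j=\tau_j^{-b}$ and $E_j=n_j\delta_j/\tau_j$. By (3), $m\le\sqrt n\le\nu$. Since $b<1/(4+2\iota')<1/4$, a small fixed $\eta>0$ ensures that
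$$\min(n/\tau_j,\ E_j,\ \delta_j\nu)\ge n^c,\qquad E_j\sqrt{J}\asymp\nu m^{-\eta}\tau_j^{1/(4+2\iota')-b}\ge\nu n^c. \tag{16}$$
Let $n_j$ grow so fast that
$$\sum_j\delta_j^{1/Q}\le\tfrac14,\qquad \tau_{j+1}\ge2\tau_j,\qquad \tau_{j-1}\le\log n_j,\qquad n_j\sum_{i>j}\delta_i\to0.$$

Let the $\epsilon_t$ be independent fair signs. Independently for all $t$ and $j$, start an episode of level $j$ at time $t$ with probability $\delta_j/\tau_j$. Almost surely each time is covered by finitely many episodes. The one of highest level is *active*, with ties resolved in favour of the latest start.

The probability $p_j$ that the active level is $j$ satisfies $\delta_j/2\le p_j\le\delta_j$. Choose disjoint cubes $\Omega_j\subset[0,1/4]^Q$ of volume $p_j$, and let $\Omega_0$ be the rest of $[0,1]^Q$. Give each episode of level $j$ an independent *anchor*, uniform on $\Omega_j$.

When an episode of level $j$ is active, let $Z_t$ be its anchor plus $h_Q(n_j)$ times its current offset, reduced periodically into $\Omega_j$. At uncovered times, draw $Z_t$ independently and uniformly from $\Omega_0$. Then $Z_t$ is uniform on $[0,1]^Q$.

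Take $g(z)=(z_1-1/2)_+$, so that $A_0=\{1\}$. Let the $X_t$ be independent, uniform on $[-1,1]$, and independent of everything else. The process is a stationary function of an independent sequence, hence ergodic. The error $\epsilon_t$ is independent of $\mathcal F_{t-1}$, and C1–C3 hold.

*Mixing.* Delete all episodes that start at times $t\le0$. The resulting process from time $\ell$ on is independent of the original past. It differs from the original only if a deleted episode reaches time $\ell$. Hence
$$\beta(\ell)\le2\sum_{j:\tau_j>\ell}\delta_j=O(\ell^{-b}).$$

*Reduction to $\Omega_j$.* Take $n=n_j$, and let $A$ be $A_0$ or $A_1=\{1,\dots,Q\}$. For this step, $h,m,\nu$ refer to $A$. Replacing $\hat\theta$ by $\theta$ changes $nCV(A)$ by $O_p(\sqrt n)$.

Classify the cells that meet the support. *Edge* cells meet its boundary or, for $A_1$, the boundary of $\Omega_j/h$. For $A_1$, the other cells inside $\Omega_j/h$ are *inner*. All remaining cells are *ordinary*.

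With high probability, every ordinary cell has $N_a\ge m/L^2$. To see this, build $Z_t^\circ$ using only levels below $j$. Its values at multiples of $\tau_{j-1}$ are independent, and they are independent of the episode starts of levels at least $j$. Its density is at least one on $[0,1]^Q\setminus\bigcup_{i\ge j}\Omega_i$, and $\bigcup_{i>j}\Omega_i$ has volume $o(1/n)$. So each ordinary cell has probability at least $c/\nu$. With high probability, at least half of these multiples in $[1,n]$ are not covered by a level at least $j$, and there $Z_t=Z_t^\circ$. Chernoff's bound gives the claim.

Since $\omega_a\le2L$, (14) gives $|T_a|+F_a\le CL^2(1+M_a/m)^{1/2}$ on ordinary cells. There are $O(\nu h)$ edge cells; they are nonrandom and have $EM_a\le Cm$. Using (13) for them, and $h\le m^{-1/2}$, we obtain
$$\sum_{a\text{ not inner}}(|T_a|+hF_aM_a^{1/2})=O_p(L^2\nu).$$
Also $\sum_aU_a=O_p(L^2\nu)$ by (13), and $\|(I-W)g\|^2\le C(nh^2+\nu)=O(\nu)$. Finally, $g$ vanishes near inner cells. With $\nu=h_Q^{-Q}$ from now on, (7), (8) and (15) give
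$$n\{CV(A_1)-CV(A_0)\}=-2\sum_{a\text{ inner}}T_a+O_p(L^2\nu). \tag{17}$$

*Clean episodes.* With high probability no episode of level above $j$ meets $[1,n]$, and $(1+o_p(1))E_j$ episodes of level $j$ do. Call one of these *clean* if

- it lies within $[1,n]$;
- it overlaps no other episode of level at least $j$;
- its anchor is at least $Ch$ from the other anchors of these episodes and from the boundary of $\Omega_j$, where $C$ is large.

By (16) and $E_j/(\delta_j\nu)\asymp m^{-\eta}$, the expected number that are not clean is at most
$$CE_j\{\tau_j/n+\delta_j+(\delta_j\nu)^{-1/Q}+E_j/(\delta_j\nu)\}=O(E_jn^{-c}). \tag{18}$$

A clean episode occupies $O(1)$ inner cells, and no other observation is within kernel range of them. Given all starts and anchors, the contributions of the clean episodes to $\sum_aT_a$ are independent and identically distributed.

Write one contribution as $\Gamma_1+\Gamma_2$, where $\Gamma_1$ contains the products of two of the first $J$ errors. With $D_i=\sum_{i'\ne i}K(z_i-z_{i'})\asymp J$,
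$$\Gamma_1=\sum_{i=1}^J\frac{\epsilon_{(i)}S_i}{D_i+J'K(z_i-x_i)1\{\epsilon_{(i)}S_i<0\}}.$$
Each numerator is symmetric, and $E|S_i|\ge c\sqrt J$ by Khintchine's inequality. The denominator is at least doubled when the numerator is negative. Therefore
$$E\Gamma_1\ge\sum_i\frac{E|S_i|}{4D_i}\ge c\sqrt J,\qquad E\Gamma_1^2\le CJ,$$
the second bound by Minkowski's inequality.

Given the first $J$ errors, the weights within the episode are fixed. They have bounded row and column sums, and their squares have a bounded sum. So $\Gamma_2$ has conditional mean zero and conditional variance at most $CJ$. By Chebyshev's inequality, the clean episodes together contribute at least $cE_j\sqrt J$ with high probability.

*Other episodes.* The active times of each episode split into at most $2J$ intervals on which $Z_t$ is constant. By Hoeffding's inequality, with high probability the errors over every interval $I\subset[1,n]$ sum to at most $C(L|I|)^{1/2}$ in absolute value. If $N_a\ge2$, Lemma 5 and (5) give $|S|/D\le CLN_a^{-1/2}$ on $a$. By the Cauchy–Schwarz inequality, a cell made up of $R$ such intervals has $|T_a|\le CL^2\sqrt R$. This is also true if $N_a=1$.

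Each episode visits $O(1)$ cells. By (18), the episodes that are not clean contribute $O_p(L^2n^{-c}E_j\sqrt J)=o_p(E_j\sqrt J)$.

By (16) and (17), $P\{CV(A_1)<CV(A_0)\}\to1$ along $n_j$. The last statement of the theorem follows from Examples 1 and 2. ∎

### A.5. Proof of Proposition 1

Let $\bar x(z)$ be the mean of $X_t$ given that $Z_t$ lies in the cube containing $z$. Couple $(X_t,Z_t)$ as in Lemma 1, now with a fixed gap $\ell$. The Cauchy–Schwarz inequality over the $O(h_0^{-Q})$ cubes gives
$$n^{-1}E\sum_t|(\Pi X)_t-\bar x(Z_t)|\le C\beta_1(\ell)+C\{\ell/(nh_0^Q)\}^{1/2}.$$
Let $n\to\infty$ and then $\ell\to\infty$. Since $X_t$ is bounded and $\bar x(Z_t)\to E(X_t\mid Z_t)$ in $L^2$, the ergodic theorem gives $n^{-1}X^T(I-\Pi)X\to E\,\mathrm{Var}(X_t\mid Z_t)$ in probability.

Next, $\|(I-\Pi)g\|\le C\sqrt n\,h_0^\gamma$ and $X^T\epsilon=O_p(\sqrt n)$. If $\Sigma_j$ is the sum of the errors at the first $j$ visits to a cube, Doob's inequality on dyadic ranges gives $E\max_{j\le n}\Sigma_j^2/j\le CL$. Hence $E\|\Pi\epsilon\|^2\le CLh_0^{-Q}$, and
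$$\tilde\theta-\theta=O_p\big(h_0^\gamma+\{L/(nh_0^Q)\}^{1/2}\big)=O_p(n^{-\gamma/(Q+2\gamma)}\sqrt L).\qquad∎$$

## References

Avramidis, P. (2005). Two-step cross-validation selection method for partially linear models. *Statist. Sinica* **15**, 1033-1048.

Bandi, F. M., Corradi, V. and Wilhelm, D. (2016). Possibly nonstationary cross-validation. Cemmap working paper CWP11/16.

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

Bercu, B. and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18**, 1848-1869.

Chen, H. (1988). Convergence rates for parametric components in a partly linear model. *Ann. Statist.* **16**, 136-146.

Cheng, B. and Tong, H. (1992). On consistent nonparametric order determination and chaos. *J. Roy. Statist. Soc. Ser. B* **54**, 427-474.

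Chowdhury, S. R. and Gopalan, A. (2017). On kernelized multi-armed bandits. *Proc. 34th International Conference on Machine Learning*, 844-853.

de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32**, 1902-1933.

Gao, J. and Tong, H. (2004). Semiparametric nonlinear time series model selection. *J. Roy. Statist. Soc. Ser. B* **66**, 321-336.

Hall, P., Lahiri, S. N. and Polzehl, J. (1995). On bandwidth choice in nonparametric regression with both short- and long-range dependent errors. *Ann. Statist.* **23**, 1921-1936.

Hall, P., Li, Q. and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. *Rev. Econom. Statist.* **89**, 784-789.

Kulik, R. and Lorek, P. (2011). Some results on random design regression with long memory errors and predictors. arXiv:1102.4372.

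Mallat, S. G. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* **41**, 3397-3415.

Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980-1981*, Exp. V. École Polytechnique, Palaiseau.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* **88**, 486-494.

Speckman, P. (1988). Kernel smoothing in partial linear models. *J. Roy. Statist. Soc. Ser. B* **50**, 413-436.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5**, 595-620.

Stone, M. (1974). Cross-validatory choice and assessment of statistical predictions. *J. Roy. Statist. Soc. Ser. B* **36**, 111-147.

Tschernig, R. and Yang, L. (2000). Nonparametric lag selection for time series. *J. Time Ser. Anal.* **21**, 457-487.

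Yao, Q. and Tong, H. (1994). On subset selection in non-parametric stochastic regression. *Statist. Sinica* **4**, 51-70.

Zhang, P. (1991). Variable selection in nonparametric regression with continuous covariates. *Ann. Statist.* **19**, 1869-1882.
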